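# Lower and Upper Bounds for Stochastic Exponentially Concave Optimization on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the minimax expected excess risk of exp-concave optimization on an arbitrary convex body, with no Lipschitz, smoothness or boundedness assumption on the losses. Let $T\varepsilon$ be the largest log Shtarkov sum, at sample size $T$, of an affine probability model on the body. Up to universal constants, the risk is at least $\varepsilon/\log(2+1/\varepsilon)$, and it is at most $\varepsilon$ once $\varepsilon$ is below a universal constant. The logarithm disappears when the log Shtarkov sum grows polynomially in $T$. In high dimension, the rate is $T^{-1/2}$ on the Euclidean ball but $T^{-1/3}$ on a body within a factor 2 of it.

## 1 Statement of the Results

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with nonempty interior. A *loss* is a function $f=-\log h$, where $h:\mathcal W\to[0,\infty)$ is concave and not identically zero. These are the 1-exp-concave functions; for $\alpha$-exp-concave losses, divide every risk below by $\alpha$.

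Fix an interior point $w_0$. There is an $a>1$ such that for every $w\in\mathcal W$,
$$w_0=w/a+(1-1/a)w'\quad\text{for some }w'\in\mathcal W. \tag{1}$$
Hence $h\le a\,h(w_0)$. Constants added to a loss do not affect excess risk, so we may normalize $h(w_0)=1$. Then $\mathcal L(w)=\mathrm E_{f\sim P}f(w)$ is well defined for every distribution $P$ of losses.

A learner observes $T$ independent losses from $P$, may randomize, and returns $\widehat w\in\mathcal W$. The minimax risk is
$$\mathfrak M_T=\inf_{\widehat w}\sup_P\ \mathrm E\Big[\mathcal L(\widehat w)-\inf_{w\in\mathcal W}\mathcal L(w)\Big].$$
We write $\mathfrak M_T^{\rm aff}$ for the same quantity when $h$ must be affine, which is portfolio selection on $\mathcal W$. Always returning $w_0$ shows $\mathfrak M_T\le\log a$. In particular, $\mathfrak M_T\le\log2$ on symmetric bodies.

Existing bounds mostly see the domain through its dimension. Exponential weights give $O(d\log T/T)$ on every body (Hazan et al., 2007). Mahdavi et al. (2015) and their errata study when the order $d/T$ is unavoidable, using a square loss with a specially constructed singular covariance. Koren and Levy (2015), Mehta (2017) and Puchkin and Zhivotovskiy (2023) remove the $\log T$ under additional regularity assumptions. All of these upper bounds are vacuous for $d\ge T$. Offset complexities give finer bounds for the square loss (Liang et al., 2015) and for a given bounded exp-concave loss class (Vijaykumar, 2021). They control empirical processes indexed by the losses themselves, whereas for general convex losses empirical minimization can need $\Omega(d)$ samples even on the Euclidean ball (Feldman, 2016).

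We ask which property of $\mathcal W$ determines $\mathfrak M_T$. An *affine model* is a finite family $(p_x)_{x\in\mathcal X}$ of nonnegative affine functions on $\mathcal W$ that sum to one. Define
$$\Gamma_T=\sup_{(p_x)}\ \log\sum_{x_1,\dots,x_T\in\mathcal X}\ \max_{w\in\mathcal W}\prod_{i=1}^Tp_{x_i}(w),\qquad\Gamma_0=0.$$
The sum is that of Shtarkov (1987). The quantity $\Gamma_T$ is an affine invariant of $\mathcal W$, and $\Gamma_T\le T\log a$.

**Theorem 1.** *There is a universal $c>0$ such that the following holds for every convex body and every $T\ge1$, with $\varepsilon=\Gamma_T/T$.*

*(i) We have*
$$\mathfrak M_T\ \ge\ \mathfrak M_T^{\rm aff}\ \ge\ \max\left\{\frac{\Gamma_{2T}-\Gamma_T}{2T},\ \frac{c\,\varepsilon}{\log(2+1/\varepsilon)}\right\}.$$

*(ii) If $\Gamma_{\lfloor T/2^j\rfloor}\le\Gamma_T/2$ for an integer $j\ge1$, then $\mathfrak M_T^{\rm aff}\ge\varepsilon/(24j)$.*

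*(iii) We have $\min\{\mathfrak M_T,1\}\le4000\,\varepsilon$.*

Thus a family of bodies is learnable at a dimension-free rate if and only if $\Gamma_T/T\to0$ uniformly over the family. Moreover, portfolio selection is essentially the hardest exp-concave problem on every body and at every sample size:
$$\min\{\mathfrak M_T,1\}\le C\,\mathfrak M_T^{\rm aff}\log\big(2+1/\mathfrak M_T^{\rm aff}\big)$$
for a universal $C$. The proof also gives explicit rates.

**Theorem 2.** *Let $2\le q<\infty$ and $q'=q/(q-1)$. All implied constants are universal.*

*(a) Let $\mathcal W$ be the unit ball of a norm whose dual satisfies $\mathrm E\|\sum_i\sigma_ig_i\|_*\le\tau(\sum_i\|g_i\|_*^{q'})^{1/q'}$ for all $g_i$ and independent uniform signs $\sigma_i$. Then $\mathfrak M_T\le4000\,(\tau^q/T)^{1/(q+1)}$.*

*(b) The body*
$$\mathcal W_q=\{(w_1,y)\in\mathbb R\times\mathbb R^{d-1}:\ |w_1|+\|y\|_\infty\le1,\ \|y\|_q\le1\}$$
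*is within a factor 2 of the $\ell_q$ ball. On it, $\mathfrak M_T\asymp T^{-1/(q+1)}$ whenever $d>\lceil T^{q/(q+1)}\rceil$.*

*(c) On the Euclidean ball, $\mathfrak M_T\asymp T^{-1/2}$ whenever $d\ge\lceil\sqrt T\rceil$.*

Part (a) needs no uniform convexity. It covers dual norms taken from the nonreflexive space of type 2 of James (1978), where dimension-free sublinear regret is impossible even for linear losses (see Srebro et al., 2011). Parts (b) and (c) show that passing to an equivalent norm can change the exponent of the rate.

Our bounds are in expectation. The learner in (iii) comes from a minimax theorem, and we claim no efficient implementation. We also do not close the logarithmic gap in general. On the simplex with $T\gg d$, for example, $\Gamma_T$ has order $d\log(T/d)$, so (iii) loses a logarithm.

## 2 Proof of the Lower Bound

The argument turns a learner into a code for sequences, so that its risk bounds the growth of $\Gamma_T$. Drawing the hard distribution from a finite pool and separating seen from unseen points follows Liang et al. (2015). We begin with three elementary facts.

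**Lemma 1.** *$\Gamma_n$ is nondecreasing and subadditive in $n$. For integers $L\ge1$ and $t\ge0$, we have $\Gamma_{Lt}\ge L\Gamma_t-Lt\log L$.*

*Proof.* For monotonicity, use a maximizer for $x_1,\dots,x_n$ and sum over $x_{n+1}$. For subadditivity, maximize separately on two blocks. For the last claim, split a sequence into $L$ blocks and average their maximizers. Each factor $p_{x_i}$ at the average is at least $1/L$ times its value at the maximizer for its own block. $\square$

**Lemma 2.** *For $0\le t<n$, we have $\Gamma_n-\Gamma_t\le n\,\mathfrak M_t^{\rm aff}$.*

*Proof.* Fix an affine model with no identically zero member. Let $D_n$ be its Shtarkov sum, and draw $(X_1,\dots,X_n)$ from the exchangeable law
$$\nu_n(x)=D_n^{-1}\max_w\prod_{i\le n}p_{x_i}(w).$$
For $k\le n$, put $H_k=\mathrm E\max_w\sum_{i\le k}\log p_{X_i}(w)$.

Take a learner for $t$ samples with worst-case risk $R$. Given the multiset $\{X_1,\dots,X_n\}$, we can simulate $t$ independent uniform draws from it using only $X_1,\dots,X_t$. To do so, draw $t$ uniform indices in $[n]$ and rename the distinct ones $1,2,\dots$ in order of appearance. Run the learner on the corresponding losses $-\log p_x$. Its output satisfies
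$$\mathrm E\sum_{i\le n}\log p_{X_i}(\widehat w)\ge H_n-nR.$$
The first $t$ terms contribute at most $H_t$.

For each value of the auxiliary randomness, $\nu_t(x_1,\dots,x_t)\prod_{i>t}p_{x_i}(\widehat w)$ is a probability distribution on $\mathcal X^n$. Nonnegativity of relative entropy gives
$$H_n-\log D_n\ \ge\ (H_t-\log D_t)+(H_n-H_t-nR).$$
So $\log D_n\le\Gamma_t+nR$. Optimize over the model and the learner. $\square$

**Lemma 3.** *For $0\le t\le T$, we have $\max\{t,1\}\,\mathfrak M_t^{\rm aff}\le4T\,\mathfrak M_T^{\rm aff}$.*

*Proof.* Let $\lambda=\max\{t,1\}/(2T)$. Mix $P$, with weight $\lambda$, with the zero loss. This multiplies excess risk by $\lambda$. By Markov's inequality, with probability at least $1/2$ at most $t$ of the $T$ samples come from $P$. Conditionally on that event, a learner for $T$ samples can be simulated from $t$ samples of $P$. Since excess risk is nonnegative, $\mathfrak M_t^{\rm aff}\le2\mathfrak M_T^{\rm aff}/\lambda$. $\square$

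Lemma 2 with $n=2T$ and $t=T$ gives the first bound in (i). Next apply Lemmas 2 and 3 to consecutive terms of $T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$. Since $n\le3\max\{\lfloor n/2\rfloor,1\}$,
$$\Gamma_T\le\Gamma_{\lfloor T/2^j\rfloor}+12jT\,\mathfrak M_T^{\rm aff},$$
which proves (ii).

Finally, let $L=2^j$ be the least power of two with $L\ge16/\min\{\varepsilon,1\}^2$. Lemma 1 and $\log L\le\sqrt L$ give
$$\Gamma_{\lfloor T/L\rfloor}\le\frac{\Gamma_T}{L}+\frac{T\log L}{L}\le\frac{\Gamma_T}{2}.$$
As $j=O(\log(2+1/\varepsilon))$, part (ii) yields the second bound in (i).

## 3 Proof of the Upper Bound

We first construct a predictor that is allowed a small correction depending on the test point. We then shrink the correction until it can be replaced by a fixed point.

Both steps average over subsamples, as in bagging (Breiman, 1996), and linearize each loss at its own leave-one-out prediction. The closest earlier arguments we know are those of Montasser (2026) and Hanneke and Shaeiri (2026), who fix a worst-case perturbation at each leave-one-out error in robust classification. Soloff et al. (2024) study the stability of bagging in normed spaces. Here the tangents are unbounded and the body has no known useful center. We handle these difficulties with the correction and with independent copies of the problem.

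### 3.1 An inequality for random signs

Let $\ell_+(y)=\log(2-e^{-y})$ and $\ell_-(y)=-y$. Call $\varepsilon>0$ *admissible* if the following holds. For every finite family of nonnegative affine functions with $\sum_ip_i\le N$ on $\mathcal W$, and every $\theta\in[0,1/2]$,
$$\mathrm E_\sigma\max_{w\in\mathcal W}\sum_i\ell_{\sigma_i}\big(p_i(w)-\theta\big)\le\varepsilon(T+2N), \tag{2}$$
where the $\sigma_i$ are independent uniform signs. The number of functions is unrestricted.

**Lemma 4.** *If $\varepsilon=\Gamma_T/T\le1$, then $\varepsilon$ is admissible.*

*Proof.* We may assume $N>0$. Complete $(p_i/N)$ to an affine model with one more outcome. Draw $n\sim\mathrm{Poisson}(N)$ and then $n$ outcomes from the model at $w$. If outcome $i$ is absent, set $\sigma_i=-1$ with probability $e^\theta/2$. In all other cases set $\sigma_i=+1$.

The resulting signs are independent, and their law $\mathbb P_w$ satisfies $\log(2\mathbb P_w(\sigma_i))=\ell_{\sigma_i}(p_i(w)-\theta)$. By Jensen's inequality, the left side of (2) is at most $\log\sum_\sigma\max_w\mathbb P_w(\sigma)$. The signs are produced from the outcomes by a rule that does not depend on $w$. Lemma 1 gives $\Gamma_n\le\varepsilon(T+n)$, so
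$$\sum_\sigma\max_w\mathbb P_w(\sigma)\le\mathrm E\,e^{\Gamma_n}\le\exp\big(\varepsilon T+N(e^\varepsilon-1)\big)\le e^{\varepsilon(T+2N)}.\qquad\square$$

Theorem 1(iii) is trivial for $\varepsilon>1/640$. It therefore follows from Lemma 4 and the next result.

**Proposition 1.** *If $\varepsilon\le1/640$ is admissible, then $\mathfrak M_T\le4000\,\varepsilon$.*

We use admissibility only through two consequences:
$$\mathrm E\max_w\Big[\tfrac25\sum_{\sigma_i=+}\min\{p_i(w),1\}-\sum_{\sigma_i=-}p_i(w)\Big]\le\varepsilon(T+2N), \tag{3}$$
$$\mathrm E\max_w\Big[\sum_{\sigma_i=+}\min\{\log p_i(w),13\}-\sum_{\sigma_i=-}(p_i(w)-1)\Big]\le\varepsilon(52T+2N). \tag{4}$$
For (3), take $\theta=0$ and note that $\ell_+$ is concave and increasing, with $\ell_+(0)=0$ and $\ell_+(1)>2/5$.

For (4), apply (2) to the functions $\lambda p_i$ with $\theta=\lambda=1/52$. It suffices to show $\ell_+(\lambda(p-1))\ge\lambda\min\{\log p,13\}$. By monotonicity, this reduces to
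$$G(p):=e^{-\lambda(p-1)}+p^\lambda\le2\quad\text{on }[0,e^{13}].$$
The derivative $G'$ has the sign of $\lambda(p-1)-(1-\lambda)\log p$, a convex function with a zero of negative slope at $1$. So $G$ increases up to $G(1)=2$, then decreases, and then increases. Since $G(e^{13})<2$, the claim follows.

### 3.2 Reductions

**Finitely many losses.** For $0<\gamma<1/2$, let $h_\gamma(w)=h((1-\gamma)w+\gamma w_0)$. These functions are concave, positive and uniformly bounded on a common neighborhood of $\mathcal W$. On $\mathcal W$ they satisfy $h_\gamma\ge\gamma$ and $h_\gamma\ge(1-\gamma)h$. Hence the functions $\log h_\gamma$ are uniformly bounded and equi-Lipschitz on $\mathcal W$, and they have a finite $\gamma$-net in the supremum norm.

Round each $h_\gamma$ to the net, run a learner for the net, and return $(1-\gamma)\widehat w+\gamma w_0$. This costs at most $2\gamma-\log(1-\gamma)$ in excess risk. Letting $\gamma\to0$, it suffices to treat a finite class of functions $h$, each concave and positive on a neighborhood of $\mathcal W$.

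**A prior.** Deterministic learners for a finite class form a compact convex set, on which the risk is convex and continuous. The Bayes risk is affine in the prior. By the minimax theorem (Fan, 1953), it suffices to bound the optimal Bayes risk for each finitely supported prior on $P$. Randomizing does not help, by convexity. Fix such a prior and minimizers $w^*=w^*(P)$.

**Poisson samples.** It suffices to achieve Bayes risk $2000\varepsilon$ using a Poisson number of samples with mean at most $T/2$. Conditioning that number to be at most $T$ at most doubles the risk. Samples are regarded as multisets. We use Mecke's formula: for a Poisson sample $Z$ with finite intensity $\mu$,
$$\mathrm E\sum_{i\in Z}g(i,Z\setminus i)=\int\mathrm E\,g(z,Z)\,\mu(dz).$$

**The cone.** Identify $\mathcal W$ with $\{1\}\times\mathcal W\subset\mathbb R^{d+1}$, and let $\mathcal C=\bigcup_{\beta\ge0}\beta\mathcal W$. The *mass* of $u\in\beta\mathcal W$ is $|u|=\beta$. Extend each $h$ by $h(\beta w)=\beta h(w)$. The extension is concave and homogeneous, so
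$$h(u+v)\ge h(u)\quad(u,v\in\mathcal C),\qquad f(u/|u|)\le f(u)+|u|-1. \tag{5}$$

**Lemma 5.** *Take finitely many losses $f_i$ from the class, points $b_i\in\mathcal C\setminus\{0\}$, and $\eta>0$. Let $v$ minimize $\sum_if_i(b_i+v)$ over $\eta\mathcal W$, and put $u_i=b_i+v$. There are linear functions $p_i\ge0$ on $\mathcal C$ such that, with $Q=\sum_ip_i(v)$,*
$$p_i(u_i)=1,\qquad h_i\le h_i(u_i)\,p_i\ \text{ on }\mathcal C,\qquad\sum_ip_i\le Q/\eta\ \text{ on }\mathcal W.$$

*Proof.* Each $f_i$ is finite and convex near $u_i$. First-order optimality provides subgradients $-p_i$ of $f_i$ at $u_i$ that satisfy the last inequality. Then $h_i(u_i)p_i$ is a supergradient of $h_i$ at $u_i$. Homogeneity gives the first two properties. $\square$

When using Lemma 5, we fix $v$ and the $p_i$ as functions of the data, averaging the $p_i$ of identical points.

**Schemes.** A *scheme* with parameters $(m,s,t,\beta,\eta)$ uses $m$ independent tasks $P_1,\dots,P_m$ drawn from the prior. Task $l$ supplies a Poisson *focus* sample with intensity $sP_l$. It also supplies *background* data, consisting of further independent Poisson samples with total intensity $(t-s)P_l$.

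Let $Z$ be the union of the focus samples, with each point labeled by its task, and let $Y$ be all background data. The scheme has predictors $b_l(Y,Z)\in\beta\mathcal W$ and one common correction $v(Y,Z)\in\eta\mathcal W$. For uniform $l$ and a fresh $z\sim P_l$, its risk is
$$\begin{aligned}\mathcal R&=\mathrm E\big[f_z\big(b_l(Y,Z)+v(Y,Z\cup z)\big)-f_z(w_l^*)\big]\\&=\frac1{ms}\,\mathrm E\sum_{i\in Z}\big[f_i\big(b_{l(i)}(Y,Z\setminus i)+v(Y,Z)\big)-f_i(w^*_{l(i)})\big].\end{aligned} \tag{6}$$
The correction sees the test point, so a scheme is not yet a learner.

### 3.3 The first scheme

**Lemma 6.** *There is a scheme with parameters $(1,T/4,T/4,1,15\varepsilon)$ and risk at most $644\varepsilon$.*

*Proof.* Let $A(U)=\mathrm E[w^*\mid U]$ be the posterior mean given a sample $U$. The same function serves for every Poisson rate. Give the points of $Z$ independent uniform marks $\xi_i\in\{0,+,-\}$, which split it into $Z_0,Z_+,Z_-$. Define
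$$A_1=A(Z_+),\qquad A_2=A(Z_0\cup Z_+),\qquad b(Z)=\tfrac12\mathrm E_\xi[A_1+A_2].$$
Write $\mathrm E_i^\pm$ for the average over the marks given $\xi_i=\pm$. Then $b(Z\setminus i)=\frac12\mathrm E_i^-[A_1+A_2]$.

Let $\eta=15\varepsilon$, and obtain $v,u_i,p_i,Q$ from Lemma 5 with $b_i=b(Z\setminus i)$. None of these depends on the marks, and
$$\tfrac12\mathrm E_i^-\big[p_i(A_1)+p_i(A_2)\big]=1-p_i(v)\le1. \tag{7}$$
Put
$$r_i=\frac{h_i(w^*)}{h_i(u_i)},\qquad x_{i,k}=\frac{h_i(w^*)}{h_i(A_k)},\qquad\bar N=\frac{\mathrm EQ}{\eta},\qquad J=\mathrm E\sum_i\mathrm E_i^+\big[x_{i,2}\mathbf 1\{x_{i,2}\ge6\}\big].$$
We must bound $\mathrm E\sum_i\log r_i$.

*Moderate ratios.* Lemma 5 gives $r_i\le p_i(A_k)\,x_{i,k}$. Separating the cases $\log p_i(A_k)\le13$ and $\log p_i(A_k)>13$, we get
$$\min\{\log r_i,12\}\le\min\{\log p_i(A_k),13\}+\max\{\log x_{i,k},-1\}. \tag{8}$$
For every $x>0$,
$$\max\{\log x,-1\}\le x-1-\tfrac x2\mathbf 1\{x\ge6\}.$$
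The losses in $Z_+$ are among the data defining $A_k$. Jensen's inequality under the posterior therefore gives $\mathrm E\sum_i\mathrm E_i^+[x_{i,k}-1]\le0$.

Now fix $Z$ and the set of points marked $0$, and apply (4) to the remaining marks with $N=Q/\eta$. Averaging over that set yields
$$\sum_i\mathrm E_i^+\min\{\log p_i(A_k),13\}\le\sum_i\mathrm E_i^-[p_i(A_k)-1]+\varepsilon(156T+6Q/\eta).$$
Average (8) over $k=1,2$ and use (7). We obtain
$$\mathrm E\sum_i\min\{\log r_i,12\}\le\varepsilon(156T+6\bar N)-\eta\bar N-J/4. \tag{9}$$

*Large ratios.* Fix an integer $L\ge16$, and let $I=\{i:r_i\ge L^4\}$. Given $Z_0$, draw $L$ conditionally independent copies of $(P,Z_+,Z_-)$, indicated by a superscript $l$.

Condition on $Z_0$ and on all pairs $(P^l,Z_+^l\cup Z_-^l)$. This determines $p_i^l$, $I^l$ and $Q^l$, while the marks $\pm$ remain independent uniform signs. Apply (3) to the functions
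$$p_i^l/L,\qquad 1\le l\le L,\quad i\in I^l\cap(Z^l_+\cup Z^l_-).$$
Their sum is at most $\sum_lQ^l/(\eta L)$, whose expectation is $\bar N$. Evaluate (3) at $\bar w=\frac1L\sum_lA_2^l$, and write $y_i^l=p_i^l(\bar w)/L$.

If $i\in I^l$ has mark $+$ and $x^l_{i,2}\le L^2$, then $p_i^l(A_2^l)\ge L^2$, so $y_i^l\ge1$. By Markov's inequality, the expected number of such points in one copy is at least $\frac13(\mathrm E|I|-J/L^2)$.

For a point with mark $-$, first average over the other copies. Since $\mathrm E[A_2\mid Z_0]=A(Z_0)$, this turns $y_i^l$ into
$$L^{-2}\big[p_i(A_2)+(L-1)\,p_i(A(Z_0))\big],$$
evaluated in copy $l$. The marks $0$ and $+$ are symmetric, so $\mathrm E_i^-A(Z_0)=\mathrm E_i^-A_1$. By (7), the $\mathrm E_i^-$-average of the last display is at most $2/L$.

Consequently (3) gives
$$\frac L3\Big[\frac25\Big(\mathrm E|I|-\frac J{L^2}\Big)-\frac2L\,\mathrm E|I|\Big]\le\varepsilon(T+2\bar N).$$
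As $\frac25-\frac2L\ge\frac14$, it follows that
$$\mathrm E|I|\le\frac{12\,\varepsilon(T+2\bar N)}{L}+\frac{2J}{L^2}.$$
For every $r>0$ we have $(\log r-12)_+\le3\sum_{j\ge4}\mathbf 1\{r\ge16^j\}$. Summing over $L=2^j$,
$$\mathrm E\sum_i(\log r_i-12)_+\le4.5\,\varepsilon(T+2\bar N)+J/32. \tag{10}$$

Add (9) and (10). The terms in $\bar N$ cancel because $\eta=15\varepsilon$, and $J$ has a negative coefficient. Hence $\mathrm E\sum_i\log r_i\le161\varepsilon T$. Dividing by $s=T/4$ completes the proof. $\square$

### 3.4 Shrinking the correction

Replacing $v$ by $a\eta w_0$ at this point would lose a factor $a$, which can be as large as $d+1$. The next lemma halves $\eta$ at a cost that is shared among the tasks. It also doubles $ms$, so the costs of repeated applications are summable.

**Lemma 7.** *Given a scheme with parameters $(m,s,t,\beta,\eta)$ and risk $\mathcal R$, there is a scheme with parameters*
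$$(4m,\ s/2,\ t+s/4,\ \beta+40\eta,\ \eta/2)$$
*and risk at most $\mathcal R+10\varepsilon T/(ms)$.*

*Proof.* First move an independent Poisson part of rate $3s/4$ from each focus sample to the background. The rules still use these points as before, so the first expression in (6) is unchanged.

Next take four independent copies of the scheme, and use the sum of their corrections as the common correction. By (5), the risk does not increase. We now have rules $b_l,v$ with parameters $(4m,s/4,t,\beta,4\eta)$. We suppress the background from the notation.

Let the new focus sample $Z$ have rate $s/2$ per task. Give its points independent uniform signs, so that the positive part $Z_+$ has rate $s/4$. Write $\mathrm E_i^\pm$ for the average over the signs given $\sigma_i=\pm$. Define
$$b_l'(Z)=\mathrm E_\sigma\big[b_l(Z_+)+10\,v(Z_+)\big],$$
which has mass $\beta+40\eta$. Obtain $v',u_i,p_i,Q$ from Lemma 5 with base points $b'_{l(i)}(Z\setminus i)$ and mass $\eta/2$. Let $\mathcal R'$ be the risk of $(b',v')$, and put
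$$x_i=p_i\big(b_{l(i)}(Z_+\setminus i)\big),\qquad y_i=p_i\big(v(Z_+)\big).$$
The variable $x_i$ does not depend on $\sigma_i$. Lemma 5 gives
$$\mathrm E_i^+x_i+10\,\mathrm E_i^-y_i+p_i(v')=1,\qquad\sum_iy_i\le8Q. \tag{11}$$

Apply the second expression in (6) to the old rules on $Z_+$ and to the new rules on $Z$. Together with $h_i\le h_i(u_i)p_i$, this shows
$$2ms\,(\mathcal R'-\mathcal R)\le\mathrm E\sum_i\mathrm E_i^+\log(x_i+y_i). \tag{12}$$
For $x,y\ge0$,
$$\log(x+y)\le x-1+y/32+4\min\{y,1\}.$$
Indeed, use $\log z\le z-1$ if $y\le1$, and $\log z\le\log32+z/32-1$ otherwise.

By (11), $\sum_i\mathrm E_i^+y_i\le16Q$. Therefore
$$\sum_i\mathrm E_i^+\log(x_i+y_i)\le10\sum_i\Big(\tfrac25\mathrm E_i^+\min\{y_i,1\}-\mathrm E_i^-y_i\Big)-\frac Q2.$$
Apply (3) to the functions $w\mapsto p_i(4\eta w)$ with $N=8Q$. The right side is then at most
$$20\varepsilon(T+16Q)-Q/2\le20\varepsilon T,$$
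because $\varepsilon\le1/640$. Substituting in (12) proves the lemma. $\square$

*Proof of Proposition 1.* Start from Lemma 6 and apply Lemma 7 $j$ times. Then $m_js_j=2^jT/4$ and $\eta_j=15\varepsilon\,2^{-j}$. Summing geometric series,
$$t_j\le3T/8,\qquad\beta_j\le1+1200\varepsilon,\qquad\mathcal R_j\le724\varepsilon.$$
By (1), $a\eta_jw_0-v\in\mathcal C$ for every $v\in\eta_j\mathcal W$. So by (5), replacing the correction with the fixed vector $a\eta_jw_0$ does not increase the risk.

The learner places its real data at a uniformly random task $l$ and simulates all other tasks from the prior. It returns $b_l+a\eta_jw_0$, normalized to mass one. By (5), its Bayes risk is at most
$$\mathcal R_j+\beta_j+a\eta_j-1\le1924\varepsilon+a\eta_j.$$
This is at most $2000\varepsilon$ for large $j$. The reductions of Section 3.2 finish the proof. $\square$

## 4 Proof of the Rates for Unit Balls

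We now prove Theorem 2. Since $\mathfrak M_T\le\log2$ on unit balls, Proposition 1 gives $\mathfrak M_T\le4000\varepsilon$ for every admissible $\varepsilon$.

**Part (a).** We check that $\varepsilon=(\tau^q/T)^{1/(q+1)}$ is admissible. Write $p_i(w)=\mu_i+\langle g_i,w\rangle$. Nonnegativity gives $\|g_i\|_*\le\mu_i$, and we have $\sum_i\mu_i\le N$.

At most $\varepsilon N$ indices have $\mu_i>1/\varepsilon$, and each contributes at most $1$ to (2). For the others, use $\ell_\sigma(y)\le\sigma y$. Their expected contribution is at most
$$\tau\big(N\varepsilon^{1-q'}\big)^{1/q'}=\varepsilon\,T^{1/q}N^{1/q'}\le\varepsilon(T+N).$$
This proves (2).

**Part (b).** The norm defining $\mathcal W_q$ lies between $2^{-1/q}\|\cdot\|_q$ and $2^{1/q'}\|\cdot\|_q$. The space $\ell_{q'}$ satisfies the inequality in (a) with constant $1$. Thus (a) applies with $\tau=2$ and gives the upper bound.

For the lower bound, let $k=\lceil T^{q/(q+1)}\rceil$ and $\gamma=k^{-1/q}$. Consider the affine model
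$$p_{j,\pm}=\frac{1-w_1\pm y_j}{4k}\quad(j\le k),\qquad p_0=\frac{1+w_1}{2}.$$
Draw $\sigma$ uniformly from $\{\pm1\}^k$, and generate outcomes from the model at $(1-\gamma,\gamma\sigma,0,\dots,0)\in\mathcal W_q$. The outcome $(j,\sigma_j)$ has probability $\pi=\gamma/(2k)$, and $(j,-\sigma_j)$ has probability zero.

The excess log loss is a relative entropy, so it is at least $\sum_x(\sqrt{P(x)}-\sqrt{p_x(\widehat w)})^2$. Since $T\pi\le1/2$, each $j$ is unobserved with probability at least $1/2$. In that event $\sigma_j$ remains uniform, and the two outcomes for $j$ contribute at least $\pi/2$ in expectation. Therefore
$$\mathfrak M_T\ge k\pi/4=\gamma/8\ge T^{-1/(q+1)}/12.$$

**Part (c).** We show $\Gamma_T\le5\sqrt T$ by a mirror descent argument, after which Theorem 1(iii) applies. Each outcome of an affine model has $p_x(w)=\mu_x(1+\langle g_x,w\rangle)$ with $\|g_x\|_2\le1$. Given outcomes with vectors $g_1,\dots,g_T$, let $\kappa=1/(4\sqrt T)$ and $\theta_1=0$, and define
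$$\rho_t=\sqrt{1+\|\theta_t\|_2^2},\qquad w_t=\frac{\theta_t}{\rho_t},\qquad y_t=1+\langle g_t,w_t\rangle,\qquad\theta_{t+1}=\theta_t+\frac{\kappa g_t}{y_t}.$$
Put $e_t=\rho_t+\kappa(1-1/y_t)$. Direct computation gives
$$\frac1{y_t}\le2\rho_t^2,\qquad\rho_{t+1}^2-e_t^2=\kappa^2\,\frac{\|g_t\|_2^2-(y_t-1)^2}{y_t^2}\le\frac{2\kappa^2}{y_t}.$$
If $\kappa\rho_t\le1/2$, then $e_t\ge0$. Since $\rho_{t+1}\ge1$, this implies
$$\rho_{t+1}-e_t\le\frac{2\kappa^2}{y_t},\qquad\rho_{t+1}-\rho_t\le\kappa\Big(1-\frac1{2y_t}\Big).$$
By induction, $\rho_t\le1+\kappa T$ and $\kappa\rho_t\le1/2$ throughout. Summing the second inequality gives $\sum_t1/y_t\le2T$. Hence, for every $w$ in the ball,
$$\sum_t\log\frac{1+\langle g_t,w\rangle}{y_t}\le\sum_t\frac{\langle g_t,w-w_t\rangle}{y_t}\le\frac{1+\sum_t(\rho_{t+1}-e_t)}{\kappa}\le5\sqrt T.$$
The products $\prod_tp_{x_t}(w_t)$ sum to one over all sequences, so $\Gamma_T\le5\sqrt T$.

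For the lower bound, let $k=\lceil\sqrt T\rceil$ and $\delta=1/(4\sqrt k)$. Use the model $(1\pm w_j)/(2k)$, $j\le k$, at the points $\delta\sigma$ with $\sigma\in\{\pm1\}^k$. By Pinsker's inequality, the excess risk is at least $\frac1{2k}\sum_j(\widehat w_j-\delta\sigma_j)^2$.

Changing one sign changes the law of the sample by at most $3T\delta^2/k\le3/16$ in relative entropy. Every estimator of a uniform $\sigma_j$ therefore errs with probability at least $1/3$. This gives $\mathfrak M_T\ge\delta^2/6\ge1/(192\sqrt T)$. $\square$

## References

Leo Breiman. Bagging predictors. *Machine Learning*, 24(2):123–140, 1996.

Ky Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

Vitaly Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NIPS*, 2016.

Steve Hanneke and Amirreza Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

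Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

Robert C. James. Nonreflexive spaces of type 2. *Israel Journal of Mathematics*, 30:1–13, 1978.

Tomer Koren and Kfir Levy. Fast rates for exp-concave empirical risk minimization. In *NIPS*, 2015.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

Mehrdad Mahdavi, Lijun Zhang, and Rong Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. In *COLT*, 2015. Errata dated September 5, 2015.

Nishant A. Mehta. Fast rates with high probability in exp-concave statistical learning. In *AISTATS*, 2017.

Omar Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

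Nikita Puchkin and Nikita Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In *COLT*, 2023.

Yuri M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.

Jake A. Soloff, Rina Foygel Barber, and Rebecca Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

Nathan Srebro, Karthik Sridharan, and Ambuj Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

Suhas Vijaykumar. Localization, convexity, and star aggregation. arXiv:2105.08866, 2021.
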